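# Spontaneous-Ordering Platoons with Monotone Repulsion Are Globally Disturbance String Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed guiding-vector-field (DGVF) algorithm of Hu, Zhang, Yao, Ding and Cao gathers robots into a *spontaneous-ordering* platoon on a path in $\mathbb R^n$. Its convergence theorem concerns a fixed team with vanishing errors, and leaves string stability open. We prove that the unmodified algorithm is globally disturbance string stable: the largest error of any robot obeys a bound that is independent of the number of robots. The assumptions are that the path has bounded first and second derivatives, the gains lie in fixed positive ranges, the repulsion $\alpha$ is nonincreasing and locally Lipschitz, and the virtual coordinates start more than the safe radius apart. Disturbances and estimation errors may be persistent and of any size. If also $-\alpha'\ge\kappa\alpha$ near the safe radius for some $\kappa>0$, as holds for every convex $\alpha$, the bound has an explicit exponential rate and is linear for small errors. It is then globally linear on bounded paths. An example on a circle shows that the linear bound can fail if this slope condition is weakened to $-\alpha'\ge\alpha^\gamma$, for any $\gamma\in(0,1)$.

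**Index Terms.** Multi-robot systems, guiding vector fields, platoons, string stability.

## I. Introduction

Guiding vector fields steer robots onto a path without imposing a timing law. Treating the path parameter as a virtual coordinate removes the singular points of the field, even for closed and self-intersecting paths [2]. Exchanging these coordinates lets a team follow the path in a prescribed order [3].

Hu, Zhang, Yao, Ding and Cao [1] dispensed with the prescribed order. In their DGVF algorithm, each virtual coordinate is attracted to a moving target and repelled by its current neighbors through a singular function of the kind used in [4]. Their Theorem 1 gives asymptotic convergence to a platoon when the target estimates converge exponentially and an observer cancels the disturbances. The approach was later extended to surfaces [5] and manifolds [6], again with asymptotic convergence for a fixed team. A related controller for a closed path with an intersection converges locally exponentially, under a gain condition that depends on the team size [7].

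For a long platoon, one also needs errors to stay bounded as robots are added. Besselink and Johansson [8] formalized this as disturbance string stability and gave a small-gain criterion for cascades. Further sufficient conditions appear in [9], [10], and a string stable funnel controller appears in [11]. The DGVF presents different difficulties. Its gains are arbitrary, its neighbors change, its coupling slopes are unbounded, and the curvature of the path couples longitudinal and transverse errors. Its string stability is posed as future work in [1], and we know of no subsequent solution.

This paper solves that problem for nonincreasing, locally Lipschitz repulsion. Under conditions A1–A5 of Section III, the contributions are the following.

1. We prove global disturbance string stability for arbitrary positive gain ranges, uniformly over team sizes and orderings. Convergence to the platoon follows whenever the disturbances and estimation errors tend to zero, at any rate.
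2. Under a slope condition met by every convex repulsion, we obtain an explicit exponential rate and a gain that is linear for small errors. For the particular repulsion of [1], we also show that spacing errors under bounded perturbations tend to zero as the team grows.
3. We show that the exponent in the slope condition cannot be lowered.

The energy function of [1] leads to mean-square estimates, which lose a factor $\sqrt N$ when applied to a single robot in a team of $N$. The new step is to remove this factor. Attraction to a common target compresses the platoon, so that the $j$th link carries a force of order $j(N-j)$. We use this force profile to pass from mean-square bounds to bounds on every robot. The other tools are standard: the smoothing property of convex gradient flows [12] and comparison for cooperative systems [13].

Section II states the problem and Section III proves the main results. Section IV gives the example, and Section V concludes.

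For $v=(v_1,\dots,v_N)$ with scalar or vector entries, we write
$$\|v\|_\infty=\max_i|v_i|,\qquad \|v\|^2=\frac1N\sum_i|v_i|^2,$$
and $\langle\cdot,\cdot\rangle$ is the inner product of the second norm. Thus $\|v\|\le\|v\|_\infty\le\sqrt N\|v\|$. Differential relations hold almost everywhere (a.e.). We often use that a maximum of finitely many absolutely continuous functions has, a.e., the derivative of any function attaining it.

## II. Preliminaries

### A. Multi-Robot Path Navigation

Let $f\in C^2(\mathbb R,\mathbb R^n)$ parametrize the path, and put $\sigma=(-1)^n$. Robot $i\in\{1,\dots,N\}$, $N\ge2$, has position $x_i$, virtual coordinate $\omega_i$ and path-following error $\Phi_i=x_i-f(\omega_i)$. The target coordinate satisfies $\dot\omega^*=\sigma$. The closed loop of the DGVF algorithm [1] is
$$
\begin{aligned}
\dot x_i&=\sigma f'(\omega_i)-K_i\Phi_i+d_i,\\
\dot\omega_i&=\sigma+f'(\omega_i)^{\mathsf T}K_i\Phi_i-c_i(\omega_i-\omega^*)+\eta_i+e_i,\\
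\eta_i&=\sum_{k\ne i}\alpha(|\omega_i-\omega_k|)\operatorname{sgn}(\omega_i-\omega_k).
\end{aligned}\tag{1}
$$
The gains are the positive diagonal matrices $K_i$ and the numbers $c_i>0$. The input $d_i$ is the disturbance that remains after any compensation. The input $e_i=c_i(\widehat\omega_i-\omega^*)$ comes from the robot's estimate $\widehat\omega_i$ of the target.

Given a safe radius $r>0$ and a sensing radius $R>r$, the repulsion $\alpha:(r,\infty)\to[0,\infty)$ is continuous, vanishes on $[R,\infty)$, and tends to infinity as $s\downarrow r$. The choice made in [1] is
$$\alpha(s)=\max\Big\{\frac1{s-r}-\frac1{R-r},\,0\Big\}.\tag{2}$$

### B. Spontaneous-Ordering Platoon

**Definition 1** ([1]). The robots form a *spontaneous-ordering platoon* if:

1. every $\Phi_i$ tends to zero;
2. all $\dot\omega_i$ tend to a common nonzero limit;
3. the gaps between adjacent virtual coordinates have limits in $(r,R)$;
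4. $|\omega_i(t)-\omega_k(t)|>r$ for all $i\ne k$ and $t\ge0$.

For the analysis only, label the robots in increasing order of $\omega_i(0)$. Put
$$\theta_i=\omega_i-\omega^*,\qquad s_j=\theta_{j+1}-\theta_j,\qquad \Theta=\{\theta:s_j>r\text{ for }1\le j<N\}.$$
On $\Theta$, define
$$U(\theta)=\frac12\sum_ic_i\theta_i^2+\sum_{i<k}\int_{\theta_k-\theta_i}^\infty\alpha(s)\,ds.\tag{3}$$
Its gradient $G=\nabla U$ has entries $G_i=c_i\theta_i-\eta_i$. For nonincreasing $\alpha$, Lemma 1 below shows that $U$ has a unique critical point $\theta^*$, with gaps $s_j^*$. This is the steady platoon. With $\delta=\theta-\theta^*$, system (1) becomes
$$
\dot\Phi_i=-K_i\Phi_i-f'(\omega_i)\dot\delta_i+d_i,\qquad
\dot\delta_i=h_i-G_i,\tag{4}
$$
where $h_i=f'(\omega_i)^{\mathsf T}K_i\Phi_i+e_i$.

### C. Problem Formulation

We measure the errors and inputs by
$$E(t)=\|\Phi(t)\|_\infty+\|\delta(t)\|_\infty,\qquad D(t)=\|d(t)\|_\infty+\|e(t)\|_\infty.$$

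**Definition 2** (after [8, Definition 3]). System (1) is *globally disturbance string stable* if there are $\beta\in\mathcal{KL}$ and $\varrho\in\mathcal K_\infty$, independent of $N$ and of the ordering, such that every solution with $\theta(0)\in\Theta$ exists for all $t\ge0$ and satisfies
$$E(t)\le\beta(E(0),t)+\varrho\Big(\sup_{0\le\tau\le t}D(\tau)\Big).\tag{5}$$

**Problem 1.** Decide whether (1) is globally disturbance string stable, and determine when the bound can be taken exponential in time and linear in the inputs.

## III. Main Technical Results

The following conditions are assumed throughout.

- **A1:** $|\omega_i(0)-\omega_k(0)|>r$ for $i\ne k$.
- **A2:** $|f'|\le M_1$ and $|f''|\le M_2$.
- **A3:** The diagonal entries of $K_i$ lie in $[k_-,k_+]$ and $c_i\in[c_-,c_+]$. These four bounds are positive and independent of $N$.
- **A4:** The repulsion $\alpha$ is nonincreasing and locally Lipschitz.
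- **A5:** The inputs $d_i,e_i$ are measurable and locally bounded.

We call $\alpha$ *steep* if there are $\kappa,\bar p>0$ such that $-\alpha'\ge\kappa\alpha$ a.e. on $\{\alpha\ge\bar p\}$. Every convex repulsion, including (2), satisfies A4. It is also steep, because convexity gives $\alpha(s)\le(R-s)|\alpha'(s)|$ on $(r,R)$.

**Remark 1.** Conditions A1 and A2 are also imposed in [1], and A3 is automatic for a fixed team. Condition A5 replaces the estimator and observer hypotheses of [1]. Condition A4 is additional, and its monotonicity requirement cannot simply be omitted. For two robots with $c_1=c_2=c$, the steady gaps solve $cs=2\alpha(s)$. A nonmonotone $\alpha$ can give several solutions, which rules out (5).

Define
$$
\lambda=\frac{\min\{k_-,c_-\}}{16(2+M_1^2)},\qquad
\Gamma(t)=e^{-\lambda t}E(0)+\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}D(\tau).\tag{6}
$$
Then
$$D(\tau)\le\Gamma(\tau)\le e^{\lambda(t-\tau)}\Gamma(t)\qquad(0\le\tau\le t).\tag{7}$$
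Let $\varepsilon(p)$ be the length of the interval $\{s>r:\alpha(s)\ge p\}$. For $p>0$ we have $0<\varepsilon(p)<R-r$, and $\varepsilon(p)$ decreases to zero as $p\to\infty$. Put
$$
m=\lceil R/r\rceil,\quad w_j=j(N-j),\quad p_0=\frac{c_-^2r}{2c_+m^2},\quad p_N=\frac{p_0(N-1)}2,\quad\varepsilon_N=\varepsilon(p_N).
$$
The symbols $C,C_1,C_2,\dots$ and $N_0$ denote constants that depend only on $M_1,M_2,k_\pm,c_\pm,r,R$ and $\alpha$. The value of $C$ may change between occurrences.

The argument has three steps. Step 1 describes the steady platoon and excludes finite-time escape (Lemmas 1 and 2). Step 2 proves a mean-square estimate (Lemma 3). Step 3 turns it into an estimate for each robot, first for steep repulsion (Lemma 4) and then in general (Lemma 5).

Write $P_j=\alpha(s_j)$ and $P_j^*=\alpha(s_j^*)$. Both are set to zero for $j=0$ and $j=N$.

**Lemma 1.** *The function $U$ has a unique critical point $\theta^*\in\Theta$, which is its minimizer. For $1\le j<N$,*
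$$P_j^*\ge p_0w_j,\qquad r<s_j^*\le r+\varepsilon_N<R.\tag{8}$$
*For $\theta\in\Theta$, the quantities $W=(U(\theta)-U(\theta^*))/N$ and $q=\|G\|$ satisfy*
$$\|\delta\|\le\frac q{c_-},\qquad\frac{c_-}2\|\delta\|^2\le W\le\langle G,\delta\rangle\le\frac{q^2}{c_-}.\tag{9}$$

*Proof.* By A4, $U$ is strongly convex with modulus $c_-$. Formula (3) extends it to a coercive, lower semicontinuous function on $\overline\Theta$, possibly infinite on the boundary. Let $\theta^*$ be a minimizer. If one of its gaps equalled $r$, the derivative of $U(\theta^*+\tau(1,2,\dots,N))$ would tend to $-\infty$ as $\tau\downarrow0$, contradicting minimality. Hence $\theta^*\in\Theta$. Strong convexity gives uniqueness and (9).

At $\theta^*$ we have $c_i\theta_i^*=\eta_i$. Summing over $i\le j$ and over $i>j$ gives
$$Q_j:=\sum_{i\le j<k}\alpha(\theta_k^*-\theta_i^*)=-\sum_{i\le j}c_i\theta_i^*=\sum_{k>j}c_k\theta_k^*.\tag{10}$$
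Consequently,
$$Q_j\sum_ic_i=\sum_{i\le j<k}c_ic_k(\theta_k^*-\theta_i^*)\ge c_-^2r\sum_{i\le j<k}(k-i)=\frac{c_-^2rNw_j}2.$$
Only pairs with $k-i<m$ contribute to the first sum in (10). It therefore has at most $m^2$ nonzero terms, the largest being $P_j^*$. Thus $P_j^*\ge Q_j/m^2\ge p_0w_j\ge p_N$, which proves (8). ∎

Nonadjacent virtual coordinates are more than $2r$ apart. Hence $0\le Q_j-P_j^*\le m^2\alpha(2r)$. Also, $\alpha$ is Lipschitz on $[2r,\infty)$. Setting $\Delta_j=P_j-P_j^*$, we can therefore write
$$-G_i=\Delta_{i-1}-\Delta_i+g_i,\qquad|g_i|\le C\sum_{|k-i|<m}|\delta_k|.\tag{11}$$
Here $g_i$ is the sum of $-c_i\delta_i$ and the changes in the nonadjacent interactions. In particular, $\|g\|\le C\|\delta\|$ and $\|g\|_\infty\le C\|\delta\|_\infty$. Formula (11) holds on all of $\Theta$, whatever the current neighbor sets are.

**Lemma 2.** *The solution exists for all $t\ge0$, and $\theta(t)\in\Theta$. Moreover,*
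$$E(t)\le C\Gamma(t)\qquad(0\le t\le2),\tag{12}$$
$$E(t)\le C\Gamma(t)+C\int_0^te^{-4\lambda(t-\tau)}\|\delta(\tau)\|_\infty\,d\tau\qquad(t\ge0).\tag{13}$$
*If $|f|\le M_0$, then also $E\le C(1+\Gamma)$, with $C$ depending additionally on $M_0$.*

*Proof.* The proof is in Appendix A. ∎

**Lemma 3.** *For $t\ge1$,*
$$\|\Phi(t)\|^2+\|\delta(t)\|^2+\int_1^te^{-4\lambda(t-\tau)}q(\tau)^2\,d\tau\le C\Gamma(t)^2.\tag{14}$$
*For all $t\ge0$,*
$$E(t)\le C\sqrt N\,\Gamma(t).\tag{15}$$

*Proof.* We use the energy of [1], normalized and measured from its minimum:
$$V=\frac1{2N}\sum_i\Phi_i^{\mathsf T}K_i\Phi_i+W.$$
Put $z_i=K_i\Phi_i$ and $b_i=f'(\omega_i)^{\mathsf T}z_i-G_i$, so that $\dot\delta=b+e$. By (4),
$$\dot V=-\|z\|^2+\langle z,d\rangle-\langle b,b+e\rangle\le-\tfrac12(\|z\|^2+\|b\|^2)+\tfrac12D^2.$$
Cauchy–Schwarz gives $\|z\|^2+q^2\le(2+M_1^2)(\|z\|^2+\|b\|^2)$. By (9), $\min\{k_-,c_-\}V\le\|z\|^2+q^2$. Therefore
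$$\dot V\le-4\lambda V-\frac{q^2}{4(2+M_1^2)}+\frac{D^2}2.\tag{16}$$

The value $V(0)$ need not be controlled by $E(0)$, so we choose a later starting time. By (4) and (9),
$$\frac12\frac d{dt}\|\delta\|^2\le\|h\|\|\delta\|-W.$$
Integration with (7) and (12) gives $\int_0^1W\le C\Gamma(1)^2$. Hence $V(t_0)\le C\Gamma(1)^2$ for some $t_0\in[0,1]$. Multiply (16) by the integrating factor $e^{4\lambda\tau}$ and integrate from $t_0$ to $t$. Together with (7) and (9), this gives (14). Finally, (15) follows from (12) and (14). ∎

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $\theta\in\Theta$ satisfy $q\le q_N:=p_0\sqrt{N-1}/(2C_1)$. If $\kappa>0$ and $-\alpha'\ge\kappa\alpha$ a.e. on $\{\alpha\ge p_N\}$, then*
$$\sum_{j=1}^{N-1}|s_j-s_j^*|\le\frac{2\pi C_1}{p_0\kappa}\,q.\tag{17}$$
*If $\alpha$ is steep, then for every $N$ and every $\theta\in\Theta$,*
$$\|\delta\|_\infty\le C(q+q^2).\tag{18}$$

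*Proof.* Put $\zeta_i=\Delta_{i-1}-\Delta_i$. By (9) and (11), $\|\zeta\|\le C_1q$ for a constant $C_1$. Since $\sum_i\zeta_i=0$, Cauchy–Schwarz gives
$$|\Delta_j|=\Big|\sum_i\Big(\mathbf 1_{\{i\le j\}}-\frac jN\Big)\zeta_i\Big|\le C_1q\sqrt{w_j}.$$
By (8), if $q\le q_N$ then
$$\frac{|\Delta_j|}{P_j^*}\le\frac{C_1q}{p_0\sqrt{w_j}}\le\frac12.$$
In particular, $\alpha\ge p_N$ between $s_j$ and $s_j^*$. Integrating $-(\ln\alpha)'\ge\kappa$ over that interval yields
$$\kappa|s_j-s_j^*|\le\Big|\ln\frac{P_j}{P_j^*}\Big|\le\frac{2C_1q}{p_0\sqrt{w_j}}.$$
By convexity of the integrand, $\sum_jw_j^{-1/2}\le\int_0^N(x(N-x))^{-1/2}dx=\pi$. This proves (17).

Now let $\alpha$ be steep. If $p_N\ge\bar p$ and $q\le q_N$, then
$$\|\delta\|_\infty\le\|\delta\|+\sum_j|s_j-s_j^*|\le Cq.$$
In the remaining cases $\sqrt N\le C(1+q)$, and (18) follows from $\|\delta\|_\infty\le\sqrt Nq/c_-$. ∎

Without steepness, $\alpha$ may be flat at some steady gaps. The next lemma uses the fact that the steady forces are spread out, so that few links can lie on the same flat part.

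**Lemma 5.** *There is $N_0$ such that, for $N\ge N_0$ and $t\ge2$,*
$$\|\delta(t)\|_\infty\le C\big(\Gamma(t)+\Gamma(t)^2\big)+C\varepsilon_N\Big(1+\sup_{[t-1,t]}E\Big).\tag{19}$$

*Proof.* Fix $t$ and put $H=1+\sup_{[t-1,t]}(E+D)$. By (4) and (11), there is a constant $C_2$ such that
$$|\dot\delta_i-(\Delta_{i-1}-\Delta_i)|\le C_2H\quad\text{on }[t-1,t].\tag{20}$$
Set $B=(C_2+1)H$.

*(i) Two robots with small errors.* Since $\sum_ic_i\theta_i^*=0$, there is a last index $j_0<N$ with $\theta_{j_0}^*\le0$. By (10), $Q_j$ is largest at $j_0$. All steady gaps are below $R$, so (8) and (10) give
$$p_0\lfloor N^2/4\rfloor\le Q_{j_0}\le c_+R\min\{j_0,N-j_0\}^2.$$
Thus $j_0$ and $N-j_0$ are both at least $N/C$.

We have $\|\dot\delta\|\le C\|\Phi\|+D+q$. Therefore (7) and (14) imply
$$\frac1N\sum_i\sup_{[t-1,t]}\delta_i^2\le2\|\delta(t)\|^2+2\int_{t-1}^t\|\dot\delta\|^2\,d\tau\le C\Gamma(t)^2.$$
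For large $N$, each of the ranges
$$\frac{j_0}4\le i_1\le\frac{j_0}2,\qquad\frac{N-j_0}4\le N-i_2\le\frac{N-j_0}2$$
contains at least $N/C$ integers. We can thus choose $i_1,i_2$ in these ranges, and a number $L\le C\Gamma(t)$, such that $|\delta_{i_1}|,|\delta_{i_2}|\le L$ throughout $[t-1,t]$.

*(ii) A comparison profile for the forces.* Define
$$\varphi_j=\begin{cases}j,&0\le j<i_1,\\ j-j_0,&i_1\le j<i_2,\\ j-N,&i_2\le j\le N.\end{cases}$$
Then $\varphi_0=\varphi_N=0$, and $\varphi_i-\varphi_{i-1}=1$ for $i\notin\{i_1,i_2\}$. The choice of ranges also gives
$$|\varphi_j|\le|j-j_0|,\qquad|\varphi_j|\le C_3w_j/N.\tag{21}$$
For the second inequality, note that $w_j\ge N|\varphi_j|/2$ in the outer ranges, while $j,N-j\ge N/C$ in the middle range.

Suppose first that $B>p_0N/(2C_3)$. By (7) and (15), $H\le1+C\sqrt N\Gamma(t)$. For large $N$ this forces $\sqrt N\le C\Gamma(t)$, and (19) follows from (15).

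We may therefore assume $B\le p_0N/(2C_3)$. By (8) and (21), the intervals
$$I_j=\big[P_j^*-B|\varphi_j|,\ P_j^*+B|\varphi_j|\big],\qquad1\le j<N,$$
are then contained in $[p_N,\infty)$.

*(iii) Bounded overlap.* Take $j,j'$ on the same side of $j_0$, at distances $l>l'\ge0$ from it. We have $|\theta_i^*|\ge r(j_0-i)$ for $i\le j_0$, and $\theta_i^*\ge r(i-j_0-1)$ for $i>j_0$. Hence (10) gives
$$|Q_j-Q_{j'}|\ge c_-r\sum_{k=l'}^{l-1}k\ge\tfrac12c_-r(l-l')(l-1).$$
If $I_j$ meets $I_{j'}$, then (21) gives $|Q_j-Q_{j'}|\le2Bl+m^2\alpha(2r)$. For $l\ge2$ these inequalities imply $l-l'\le CH$, and for $l=1$ that bound is trivial.

Consequently, no number belongs to more than $CH$ of the intervals. For any gaps $\bar s_j$ with $\alpha(\bar s_j)\in I_j$, monotonicity of $\alpha$ now gives
$$\sum_j|\bar s_j-s_j^*|\le\int_r^\infty\#\{j:\alpha(s)\in I_j\}\,ds\le CH\varepsilon_N.\tag{22}$$

*(iv) Comparison.* The function $\alpha$ takes every positive value, so we can choose $\bar s_j$ with $\alpha(\bar s_j)=P_j^*+B\varphi_j$. Define $\psi\in\mathbb R^N$ by $\psi_{j+1}-\psi_j=\bar s_j-s_j^*$ and $\min_i\psi_i=0$. By (22), $\|\psi\|_\infty\le CH\varepsilon_N$. Consider
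$$\mu(\tau)=\max_i\{\delta_i(\tau)-\psi_i\}-L-H(t-\tau),\qquad t-1\le\tau\le t.$$
We have $\mu(t-1)<0$. When $\mu>0$, a maximizing index $i$ is neither $i_1$ nor $i_2$. Maximality gives $s_i\le\bar s_i$ if $i<N$, and $s_{i-1}\ge\bar s_{i-1}$ if $i>1$. In all cases,
$$\Delta_i\ge B\varphi_i,\qquad\Delta_{i-1}\le B\varphi_{i-1}.$$
By (20), $\dot\mu\le-B+C_2H+H=0$ a.e. on $\{\mu>0\}$. Hence $\mu(t)\le0$, and $\delta_i(t)\le L+CH\varepsilon_N$ for every $i$.

For the lower bound, take $\alpha(\bar s_j)=P_j^*-B\varphi_j$, normalize by $\max_i\psi_i=0$, and replace $\delta_i-\psi_i$ by $\psi_i-\delta_i$ in $\mu$. When $\mu>0$, a maximizing index now satisfies $\Delta_{i-1}-\Delta_i\ge B$, so again $\dot\mu\le0$.

Thus $\|\delta(t)\|_\infty\le L+CH\varepsilon_N$. Since $\sup_{[t-1,t]}D\le C\Gamma(t)$ and $\varepsilon_N<R-r$, this proves (19). ∎

**Theorem 1.** *Assume A1–A5. For every $N\ge2$, the solution of (1) exists for all $t\ge0$, and the virtual coordinates keep their initial order and stay more than $r$ apart. The following statements hold with constants independent of $N$ and of that order.*

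*(a) The system is globally disturbance string stable. More precisely,*
$$E(t)\le C\Big(\Gamma(t)+\Gamma(t)^2+\min\{\varepsilon_N,\sqrt N\,\Gamma(t)\}\Big).\tag{23}$$

*(b) If $\alpha$ is steep, then*
$$E(t)\le C\big(\Gamma(t)+\Gamma(t)^2\big).\tag{24}$$

*(c) If $|f|\le M_0$, the term $\Gamma^2$ can be deleted in (a) and (b), with $C$ depending also on $M_0$. In particular, a bounded path and a steep repulsion give*
$$E(t)\le Ce^{-\lambda t}E(0)+C\sup_{0\le\tau\le t}D(\tau).$$

*(d) If $D(t)\to0$, the robots form a spontaneous-ordering platoon, with $\dot\omega_i\to\sigma$ and $s_j\to s_j^*$.*

*Proof.* Existence and separation are in Lemma 2.

(a) Let $N\ge N_0$ and put $\Psi=\Gamma+\Gamma^2+\varepsilon_N$. By (7), $\Psi(\tau)\le e^{2\lambda(t-\tau)}\Psi(t)$ for $\tau\le t$. For $T>0$, let $S=\sup_{[0,T]}E/\Psi$, which is finite because $\varepsilon_N>0$. By (12) and (19),
$$\|\delta(\tau)\|_\infty\le C(1+\varepsilon_NS)\Psi(\tau)\qquad(0\le\tau\le T).$$
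Substitution into (13) gives $S\le C+C\varepsilon_NS$. Increase $N_0$ so that $C\varepsilon_N\le1/2$ for $N\ge N_0$. Then $S\le2C$ for every $T$. Combining this with (15) proves (23). For $N<N_0$, (15) alone suffices.

To obtain (5), put
$$\rho(a)=\sup_{N\ge2}\min\{\varepsilon_N,\sqrt Na\}.$$
The function $\rho$ is nondecreasing and $\rho(a)/a$ is nonincreasing, so $\rho$ is continuous on $(0,\infty)$. For every $N'\ge2$ we have $\rho(a)\le\max\{\sqrt{N'}a,\varepsilon_{N'}\}$, so $\rho(a)\to0$ as $a\downarrow0$. Hence $\varrho_0(a)=C(a+a^2+\rho(a))$ belongs to $\mathcal K_\infty$, and
$$E(t)\le\varrho_0(\Gamma(t))\le\varrho_0\big(2e^{-\lambda t}E(0)\big)+\varrho_0\Big(2\sup_{[0,t]}D\Big).$$

(b) By (12), we may take $t\ge2$. The part of the integral in (13) over $[0,1]$ is at most $C\Gamma(t)$, by (7) and (12). By (18), (14) and Cauchy–Schwarz, the remaining part is at most
$$C\int_1^te^{-4\lambda(t-\tau)}(q+q^2)\,d\tau\le C\big(\Gamma(t)+\Gamma(t)^2\big).$$

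(c) If $\Gamma(t)\le1$, then $\Gamma(t)^2\le\Gamma(t)$. If $\Gamma(t)>1$, the last assertion of Lemma 2 gives $E(t)\le2C\Gamma(t)$.

(d) If $D\to0$, then $\Gamma\to0$, so $E\to0$ by (a). Thus $\Phi_i\to0$ and $s_j\to s_j^*\in(r,R)$. Since $G$ is continuous at $\theta^*$, the velocity $\sigma+h_i-G_i$ of $\omega_i$ tends to $\sigma$. ∎

Adjacent robots also stay within sensing range under persistent inputs.

**Corollary 1.** *Under A1–A5, there is $\Gamma_0>0$, independent of $N$, such that all gaps lie in $(r,R)$ whenever $\Gamma(t)\le\Gamma_0$. For the repulsion (2) and $t\ge2$, one also has*
$$\max_{i,k}|\delta_i(t)-\delta_k(t)|\le C(\Gamma+\Gamma^2)\Big(N^{-2/3}+\frac{\Gamma^2}N\Big),\qquad\Gamma=\Gamma(t).\tag{25}$$
*Hence, for (2) and any given bound on $E(0)+\sup D$, every sufficiently large team has all its gaps in $(r,R)$ for all $t\ge2$.*

*Proof.* By (8), $r<s_j\le r+\varepsilon_2+2E$. Since $\varepsilon_2<R-r$, the first assertion follows from $E\le\varrho_0(\Gamma)$.

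For (2) we have $-\alpha'\ge\alpha^2$ on $(r,R)$, so (17) applies with $\kappa=p_N$. Put $\ell=N^{-2/3}+C_4\Gamma^2/N$. If $\ell>1$, (25) follows from (24). Otherwise, (14) provides $\tau\in[t-\ell,t]$ with $q(\tau)\le C\Gamma/\sqrt\ell$. This is at most $q_N$ if $C_4$ is large enough. By (17), at time $\tau$,
$$\max_i\delta_i-\min_i\delta_i\le\frac{C\Gamma}{N\sqrt\ell}\le C\Gamma\ell.$$
The term $\Delta_{i-1}-\Delta_i$ is nonpositive where $\delta_i$ is largest and nonnegative where it is smallest. By (4), (11) and (24), the left side therefore grows at a rate of at most $C(\Gamma+\Gamma^2)$ on $[\tau,t]$. This proves (25). The last assertion follows from (25) and $s_j^*\le r+\varepsilon_N$. ∎

**Remark 2.** Theorem 1 also controls physical tracking errors, since $|x_i-f(\omega^*+\theta_i^*)|\le(1+M_1)E$. As in Definition 1, the separation statement concerns virtual coordinates. It does not exclude physical contact, for example at a self-intersection. The path-length condition of [1] is not needed for our estimates. The constants in (a) and (b) depend on the path only through $M_1$ and $M_2$, so a closed path may be lengthened as $N$ grows.

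**Remark 3.** The estimation errors are treated as inputs, and they vanish if $\omega^*$ is known to every robot. Whether a particular distributed estimator keeps them bounded uniformly in $N$ is a separate question.

## IV. Sharpness on a 2D Circular Path

We now show that steepness in Theorem 1(b) cannot be replaced by a condition with a lower power of $\alpha$. Take
$$f(\omega)=10(\cos\omega,\sin\omega),\quad K_i=\tfrac12I_2,\quad c_i=1,\quad r=1,\quad R=2,\quad d_i=0.$$
Only adjacent robots interact. The construction is inspired by the dependence of the $L^p$ spectrum on $p$ in hyperbolic geometry [14], but uses no result from that theory.

**Proposition 1.** *For these data and every $\gamma\in(0,1)$, there is a repulsion satisfying A4 and $-\alpha'\ge\alpha^\gamma$ a.e. on $(1,2)$ for which (24) holds with no constant independent of $N$. The failure occurs for arbitrarily small initial errors and inputs.*

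*Proof.* *(i) The repulsion.* Let $N$ range over $10,10^3,10^9,\dots$, each term being the cube of the preceding one. For each such $N$, choose
$$1+2N^{-3}>s_1^*>\dots>s_{N/2}^*>1+N^{-3},\qquad s_{N-j}^*=s_j^*.$$
Let $\theta^*$ have these gaps and zero sum, and put $P_j^*=-\sum_{i\le j}\theta_i^*$. Then $P_{N-j}^*=P_j^*$ and $P_1^*\ge(N-1)/2$. For $j\le N/2$ we have $P_j^*-P_{j-1}^*>1/2$ and $P_j^*\le Nj$.

Join the point $(2,0)$ and all the nodes $(s_j^*,P_j^*)$, $j\le N/2$, for all $N$, by a polygonal graph. This graph decreases from $\infty$ to $0$ on $(1,2]$. On each segment, the absolute slope exceeds the greatest height, which itself exceeds $1$:

- Within one group of nodes, the absolute slope exceeds $N^3/2$ and the height is at most $N^2/2$.
- Between two groups, the rise is at least half the greatest height and the run is less than $1/2$.
- On the segment ending at $(2,0)$, the run is less than $1$.

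Put $b=961/16$ and
$$a_j=a_{N-j}=b\max\{j,N^\gamma\}^2\qquad(1\le j\le N/2).$$
For $x=\max\{j,N^\gamma\}$ we have $x^{2-\gamma}\ge N^\gamma$, and hence $a_j>(Nx)^\gamma\ge(P_j^*)^\gamma$.

Near each node, replace the graph by a short segment of slope $-a_j$ through that node, and reconnect the endpoints linearly. The inequalities above are strict, so $-\alpha'\ge\alpha^\gamma$ holds if these segments are short enough. Extend $\alpha$ by zero beyond $2$. The nodes accumulate only at $1$, so A4 holds. At each $\theta^*$ we have $\eta_i=P_{i-1}^*-P_i^*=\theta_i^*$, so $\theta^*$ is the steady platoon.

*(ii) Linearization.* Write $\Phi_j=\xi_j(-\sin\omega_j,\cos\omega_j)+\zeta_j(\cos\omega_j,\sin\omega_j)$. Then (4) becomes
$$
\dot\xi_j=-\tfrac12\xi_j-(1+\dot\delta_j)\zeta_j-10\dot\delta_j,\qquad
\dot\zeta_j=-\tfrac12\zeta_j+(1+\dot\delta_j)\xi_j,\qquad
\dot\delta_j=5\xi_j-G_j+e_j.
$$
Near the origin, $G=\delta+\mathcal L\delta$, where
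$$(\mathcal Lu)_j=a_{j-1}(u_j-u_{j-1})+a_j(u_j-u_{j+1}),\qquad a_0=a_N=0.$$
Let $\mathrm i$ be the imaginary unit. For $u\in\mathbb C^N$, put $v=\mathcal Lu-(4-\frac{31}2\mathrm i)u$. Substitution shows that the linearized system has the periodic solution
$$(\xi,\zeta,\delta,e)=\operatorname{Re}\Big[e^{\mathrm it/2}\big((1-3\mathrm i)u,\ (-2-4\mathrm i)u,\ u,\ v\big)\Big].\tag{26}$$

Suppose that (24) holds with a uniform constant $C$. Give the nonlinear system $\epsilon$ times the initial state and input of (26). Divide (24) by $\epsilon$ and let $\epsilon\downarrow0$, with $N$ and $t$ fixed. Differentiable dependence on $\epsilon$ gives
$$|\operatorname{Re}(e^{\mathrm it/2}u_j)|\le C\big(e^{-\lambda t}E_0+\|v\|_\infty\big),$$
where $E_0$ is the initial error of (26). Taking the upper limit as $t\to\infty$ yields
$$\|u\|_\infty\le C\|v\|_\infty.\tag{27}$$

*(iii) A test vector.* Choose $\chi\in C_c^\infty((\gamma,1))$ with $\max|\chi|=1$. Put $\nu=8/31$ and
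$$u(x)=\chi\Big(\frac{\ln x}{\ln N}\Big)x^{\mathrm i\nu},\qquad u_j=u(j).$$
Then $\|u\|_\infty\to1$. For large $N$, the support of $u$ lies in $(N^\gamma+2,N/2-2)$, so every link that matters has $a_j=bj^2$. Also, $u^{(k)}(x)=O(x^{-k})$ for $k\le3$, uniformly in $N$. Taylor's formula gives, uniformly in $j$,
$$(\mathcal Lu)_j=-b\,(x^2u')'\big|_{x=j}+O(N^{-\gamma})=b(\nu^2-\mathrm i\nu)u_j+O(1/\ln N).$$
Since $b\nu^2=4$ and $b\nu=31/2$, we obtain $\|v\|_\infty\to0$. This contradicts (27). ∎

By Theorem 1(a), this example is still disturbance string stable, with a nonlinear gain function.

## V. Conclusion

Under A1–A5, the DGVF platoon is globally disturbance string stable, with no further restriction on the gains. Steep repulsion gives a uniform exponential rate and a gain that is linear for small errors, and the exponent in the steepness condition is sharp. We have not determined whether the quadratic term in (24) is necessary on unbounded paths, or whether the rate $N^{-2/3}$ in (25) can be improved.

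## Appendix A: Proof of Lemma 2

The right side of (1) is locally Lipschitz in the state while $\theta\in\Theta$. Let $[0,T)$ be the maximal interval of existence in that region.

At an index where $\delta_i$ is largest, monotonicity of $\alpha$ gives $\eta_i(\theta)\le\eta_i(\theta^*)$, so $G_i\ge c_i\delta_i$. The reverse inequality holds where $\delta_i$ is smallest. By (4),
$$\frac d{dt}\|\delta\|_\infty\le-c_-\|\delta\|_\infty+k_+M_1\|\Phi\|_\infty+D.\tag{28}$$
Put $\bar\omega_i=\omega^*+\theta_i^*$ and $y_i=x_i-f(\bar\omega_i)$. Then $|y_i-\Phi_i|\le M_1|\delta_i|$, and
$$\dot y_i=-K_iy_i+K_i\big(f(\omega_i)-f(\bar\omega_i)\big)+\sigma\big(f'(\omega_i)-f'(\bar\omega_i)\big)+d_i.\tag{29}$$
Therefore
$$\frac d{dt}\|y\|_\infty\le-k_-\|y\|_\infty+(k_+M_1+M_2)\|\delta\|_\infty+D.$$
Define
$$Z=\|y\|_\infty+\frac{k_-}{2k_+(1+M_1)}\|\delta\|_\infty,$$
so that $E/C\le Z\le CE$. Since $4\lambda\le k_-/2$, the two differential inequalities give
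$$\dot Z\le-4\lambda Z+C\|\delta\|_\infty+2D.$$
Integration with (7) proves (13) on $[0,T)$. We also have $\dot Z\le CZ+2D$. Gronwall's inequality then proves (12) on $[0,T)$ and shows that $E$ is bounded if $T<\infty$.

Suppose that $T<\infty$. By (4) and (11), there is a number $B_0$, which may depend on $N$ and $T$, such that $|\dot\theta_i-(P_{i-1}-P_i)|\le B_0$. Let $\mu=\max_{1\le j<N}P_j/w_j$. At a maximizing index,
$$\dot s_j\ge2P_j-P_{j-1}-P_{j+1}-2B_0\ge\mu(2w_j-w_{j-1}-w_{j+1})-2B_0=2(\mu-B_0).$$
As $\alpha$ is nonincreasing, $\dot\mu\le0$ a.e. on $\{\mu>B_0\}$. Thus all $P_j$ are bounded, and the gaps stay away from $r$. The solution remains in a compact subset of its domain, which contradicts maximality. Hence $T=\infty$.

Finally, let $|f|\le M_0$. Then (29) gives
$$\frac d{dt}\|y\|_\infty\le-k_-\|y\|_\infty+2k_+M_0+2M_1+D.$$
Since $\lambda<k_-$, we obtain $\|\Phi\|_\infty\le\|y\|_\infty+2M_0\le C(1+\Gamma)$. Since $\lambda<c_-$, (28) gives the same bound for $\|\delta\|_\infty$. ∎

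## References

[1] B.-B. Hu, H.-T. Zhang, W. Yao, J. Ding, and M. Cao, "Spontaneous-ordering platoon control for multirobot path navigation using guiding vector fields," *IEEE Trans. Robotics*, 2023; arXiv:2311.00976.

[2] W. Yao, H. G. de Marina, B. Lin, and M. Cao, "Singularity-free guiding vector field for robot navigation," *IEEE Trans. Robotics*, vol. 37, pp. 1206–1221, 2021.

[3] W. Yao, H. G. de Marina, Z. Sun, and M. Cao, "Distributed coordinated path following using guiding vector fields," in *Proc. IEEE ICRA*, 2021, pp. 10030–10037.

[4] Z. Chen, "A cooperative target-fencing protocol of multiple vehicles," *Automatica*, vol. 107, pp. 591–594, 2019.

[5] B.-B. Hu, H.-T. Zhang, W. Yao, Z. Sun, and M. Cao, "Coordinated guiding vector field design for ordering-flexible multirobot surface navigation," *IEEE Trans. Automatic Control*, pp. 4805–4812, 2024; arXiv:2401.14013.

[6] B.-B. Hu, W. Yao, and M. Cao, "MOFM-Nav: On-manifold ordering-flexible multi-robot navigation," arXiv:2510.18063, 2025.

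[7] B.-B. Hu, S. Pei, S. Ahmed, and B. Jayawardhana, "Distributed platoon control for safe and smooth crossing at an unsignalized intersection—Part I: Stability analysis," arXiv:2610.28290, 2026.

[8] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Trans. Automatic Control*, vol. 62, pp. 4376–4391, 2017.

[9] J. Monteil, G. Russo, and R. Shorten, "On $L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," *Automatica*, vol. 105, pp. 198–205, 2019.

[10] I. Karafyllis, D. Theodosis, and M. Papageorgiou, "Sufficient conditions for string stability," arXiv:2511.08027, 2025.

[11] T. Berger and B. Besselink, "String stability and guaranteed safety via funnel cruise control for vehicle platoons," arXiv:2405.07262, 2024.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

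[13] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[14] E. B. Davies, B. Simon, and M. Taylor, "$L^p$ spectral theory of Kleinian groups," *J. Functional Analysis*, vol. 78, pp. 116–136, 1988.
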